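# Time–memory tradeoffs for neighborhood exploration in the parallel row ordering problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Local search; Facility layout; Parallel row ordering problem; Time–space tradeoff; Lower bound

## Abstract

Palubeckis showed that the insertion neighborhood of the parallel row ordering problem (PROP) with $n$ facilities can be explored in $\Theta(n^2)$ time, and conjectured the same for the interchange neighborhood. His procedure uses up to $\Theta(n^2)$ words of auxiliary memory. We study algorithms that have read-only input, work with $S$ words of $O(\log n)$ bits, and must list the gain of every move. Our main result is that, for $n\le S\le n^2$, every such algorithm, deterministic or randomized, needs $\Omega(n^{8/3}/S^{1/3})$ time in the worst case for the interchange neighborhood. The conjectured running time is therefore unattainable with $o(n^2)$ memory. In the same range we give an $O(n^3\log n/\sqrt S)$ upper bound. For the insertion neighborhood we determine the tradeoff up to constant factors: it is $\Theta(n^3/S)$ for $1\le S\le n$. Thus, with linear memory, insertions take $\Theta(n^2)$ time and interchanges take $\Omega(n^{7/3})$ time. The lower bounds use no unproved hypothesis and do not restrict the arithmetic operations on words. The conjecture for algorithms with quadratic memory is not settled here.

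## 1. Introduction

Heuristics for facility layout spend much of their time evaluating small changes to a current solution. It is therefore useful to know how cheaply a whole neighborhood can be evaluated. We consider this question for the parallel row ordering problem (PROP) of Amaral [1].

An instance has $n$ facilities, partitioned into sets $U_1$ and $U_2$. Facility $u$ has length $L_u>0$. The flow between $u$ and $v$ is $w_{uv}=w_{vu}\ge 0$, with $w_{uu}=0$. A solution $p=(p_1,p_2)$ orders $U_r$ along row $r$, without gaps and starting from the origin. If $x_u$ denotes the center of $u$, the cost of $p$ is

$$F(p)=\sum_{\{u,v\}}w_{uv}\,|x_u-x_v|. \tag{1}$$

An *insertion* takes one facility to another position in its row. An *interchange* swaps two facilities of the same row. The *gain* of a move is the resulting change in $F$.

We use the standard model for time–space tradeoffs. Lengths and flows are integers bounded by a polynomial in $n$. The instance and the solution $p$ are in read-only random-access storage. The algorithm has $S$ words of working memory, registers included, each of $O(\log n)$ bits. It *explores* a neighborhood if it prints every move together with its gain, in any order, on a write-only output. A randomized algorithm must succeed with probability at least $2/3$. We write $T$ for the worst-case number of steps.

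Our algorithms run on an ordinary word RAM. Our lower bounds allow any instruction set in which one step reads at most one input word and prints at most one move. Both neighborhoods have $\Theta(n^2)$ moves, so $T=\Omega(n^2)$ always.

Palubeckis [2] defines exploration as enumerating the objective values of all neighbors. That definition is equivalent to ours, since $F(p)$ can be computed in $O(n^2)$ time with $O(1)$ words. Table 1 collects the notation.

**Table 1.** Main notation.

| Notation | Meaning |
|---|---|
| $L_u,\ x_u$ | Length and center of facility $u$ |
| $w_{uv}$ | Flow between $u$ and $v$ |
| $T,\ S$ | Running time, working memory in words |
| $\Delta(k,l)$ | Gain of the move indexed by $k$ and $l$ |
| $\delta$ | Difference between the lengths of two interchanged facilities |
| $[s]$ | The set $\{0,\dots,s-1\}$ |
| $z_+$ | $\max(z,0)$ |

### 1.1. Related work

Exact methods for the PROP [1,3,4] reach about 25 facilities, and larger instances are treated by heuristics. Cravo and Amaral [5] based an iterated local search on interchanges. Herrán et al. [6] gave an $O(n^3)$ insertion procedure for a related multi-row problem.

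For a single row, Palubeckis [7] explored both neighborhoods in $O(n^2)$ time. In [2] he obtained the same bound for insertions in the PROP and conjectured it for interchanges. The procedure in [2] keeps tables indexed by a facility and a length value, which occupy $\Theta(n^2)$ words when the lengths are distinct. The lower bound in [2] is the size of the neighborhood. We know of no published bound for these tasks that takes memory into account.

Our lower bounds follow the method of Borodin and Cook [8]. Yesha [9] and Abrahamson [10] applied it to linear maps; see Beame et al. [11] for a recent account. Their matrix–vector bounds require every small set of outputs to retain high rank after many inputs have been fixed. Move gains lack this property, because the gains of similar moves are easily derived from one another. We instead describe the sets of moves that have low rank, and choose the facility lengths so that all these sets are small.

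This choice leads to a random cyclic lift of a graph. Agarwal et al. [12] bounded the eigenvalues of such lifts when the base graph has $V$ vertices and degree at most $\sqrt{V/(3\ln V)}$. We need degrees up to $V^2$, so we prove the required estimate directly. That proof adapts the argument of Kahn and Szemerédi [13], in the form used by Feige and Ofek [14].

### 1.2. Contributions of this paper

Two questions about [2] motivate this work: how far its memory can be reduced, and whether interchanges are as easy as insertions. In the model above we prove the following.

- For $n\le S\le n^2$, exploring the interchange neighborhood requires $T^3S=\Omega(n^8)$ (Theorem 2). In particular, quadratic time requires quadratic memory. The hard instances have lengths at most $n^2$ and flows less than $n$.
- In the same range, $O(n^3\log n/\sqrt S)$ time and $O(S)$ words suffice (Proposition 2). With linear memory the complexity thus lies between $\Omega(n^{7/3})$ and $O(n^{5/2}\log n)$.
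- For $1\le S\le n$, the insertion neighborhood has tradeoff $T=\Theta(n^3/S)$ (Proposition 1 and Theorem 1). The memory used in [2] can therefore be reduced to $O(n)$, and no further, without losing quadratic time.

The lower bounds apply to any search for a best move that computes each gain at some point, as the procedure in [2] does. They do not apply to a method that selects a move without evaluating all of them.

Section 2 presents the algorithms. Section 3 gives the lower bound technique and applies it to insertions. Section 4 treats interchanges, and Section 5 lists open questions.

## 2. Neighborhood exploration in limited memory

It suffices to consider moves in row 1. In this section its facilities are numbered $1,\dots,n_1$ from left to right. With $j$ ranging over row 1, put

$$f_i(y)=\sum_{v\in U_2}w_{iv}|y-x_v|,\qquad \sigma_k(i)=\sum_{j<i}w_{kj}-\sum_{j>i}w_{kj}.$$

The function $f_i$ is piecewise linear, with breakpoints at the centers of row 2. A *cursor* for $f_i$ stores an argument $y$, the value and slope there, and the index and center of the next facility of row 2. It occupies $O(1)$ words and can be initialized in $O(n)$ time. Increasing $y$ takes constant time, plus constant time for each center passed.

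**Proposition 1.** *For $1\le S\le n$, the insertion neighborhood can be explored in $O(n^3/S)$ time with $O(S)$ words.*

**Proof.** We treat moves to the right; the others are handled by reversing the axis. As in [2,7], we split a move into swaps of adjacent facilities. When $k$ passes $i$, facility $k$ moves right by $L_i$ and facility $i$ moves left by $L_k$. Hence taking $k$ to position $l>k$ has gain

$$f_k\Big(x_l+\frac{L_l-L_k}{2}\Big)-f_k(x_k)+\sum_{i=k+1}^{l}\Big(L_i\sigma_k(i)-L_k\big(\sigma_i(i)-w_{ik}\big)+f_i(x_i-L_k)-f_i(x_i)\Big). \tag{2}$$

Process the facilities $k$ in groups of at most $S$, and sort each group by length. For each member, maintain $\sigma_k(i)$, the partial sum in (2), and a cursor for $f_k$, while $i$ runs through the row. For a given $i$, we compute $\sigma_i(i)$ in $O(n)$ time. One cursor for $f_i$ then gives all the values $f_i(x_i-L_k)$ and $f_i(x_i)$ in $O(n)$ time.

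The argument of $f_k$ in (2) increases with $l$, so the cursor for $f_k$ costs $O(n)$ in total. Each group thus takes $O(n^2)$ time, and there are $O(n/S)$ groups. □

Now consider the interchange of $k<l$, and let $\delta=L_l-L_k$. The new centers of $k$ and $l$ are $x_l+\delta/2$ and $x_k+\delta/2$. Every facility between them is displaced by $\delta$. Put $D=x_l-x_k$ and $\lambda_u=\sum_{j<k}w_{uj}-\sum_{j>l}w_{uj}$. Adding up the changes of distance gives $\Delta(k,l)=\Gamma(k,l)+\Phi(k,l)$, where

$$\Gamma(k,l)=\sum_{k<i<l}\big(f_i(x_i+\delta)-f_i(x_i)\big), \tag{3}$$

$$\begin{aligned}\Phi(k,l)={}&(D+\delta/2)\lambda_k-(D-\delta/2)\lambda_l+\delta\sum_{k<i<l}\sigma_i(i)\\&+\sum_{k<i<l}(w_{ki}-w_{li})\big(x_k+x_l-3\delta/2-2x_i\big)\\&+f_k(x_l+\delta/2)-f_k(x_k)+f_l(x_k+\delta/2)-f_l(x_l).\end{aligned} \tag{4}$$

The term $\Phi$ is cheap to update when the moves are visited in order of position. The term $\Gamma$ is cheap when they are visited in order of $\delta$. Algorithm 1 uses its memory to reconcile the two orders.

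**Algorithm 1** Exploration of the interchanges in row 1.

1. Split the positions into blocks of at most $\tau=\lceil(n^2S)^{1/4}\rceil$ consecutive positions, all but the last of size $\tau$.
2. For each pair of blocks $K,K'$, repeat the following until all moves $(k,l)\in K\times K'$ with $k<l$ are printed:
   - (a) take a batch of the next $S$ moves, or all remaining ones, in nondecreasing order of $\delta$;
   - (b) advance a sweep over $\delta$ and store $\Gamma(k,l)$ for the moves in the batch;
   - (c) scan $K\times K'$ lexicographically and print $\Gamma(k,l)+\Phi(k,l)$ for the moves in the batch.

**Proposition 2.** *For $n\le S\le n^2$, the interchange neighborhood can be explored in $O(n^3\log n/\sqrt S)$ time with $O(S)$ words.*

**Proof.** Fix a pair of blocks. After $K'$ is sorted by length, a heap with one entry for each $k\in K$ generates the moves in order of $\delta$.

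Each summand of (3) is a piecewise linear function of $\delta$. A second heap, with one entry for each $i$, generates the $O(n^2)$ breakpoints in order. We keep the current slopes and intercepts in a Fenwick tree [15] indexed by $i$. A breakpoint or an evaluation of $\Gamma$ then costs $O(\log n)$. Steps (a) and (b), together with the lexicographic sorting of the batches, take $O(n^2\log n)$ time per pair of blocks.

For step (c), define the *record of $u$ at $j$* to consist of $\sum_{i\le j}w_{ui}$, $\sum_{i\le j}w_{ui}x_i$, and a cursor for $f_u$. The cursor is placed at the center that $u$ receives when interchanged with $j$, which increases with $j$. In $O(n^2)$ time and $O(n)$ words, we tabulate the centers, the prefix sums of $\sigma_i(i)$, the totals $\sum_{j\le n_1} w_{uj}$, and the record of each $u$ at $u$. Then (4) takes constant time to evaluate from the record of $k$ at $l$ and the record of $l$ at $k$.

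The starting records for a pair of blocks are computed once, in $O(\tau n)$ time, and copied for each scan. If every pair of blocks is scanned once, the cursors of any one facility pass $O(n)$ centers altogether, so these scans cost $O(n^2)$ in total. No pair needs more than $\lceil\tau^2/S\rceil$ scans. The running time is therefore

$$O\big((n/\tau)^2\,n^2\log n+n^2\lceil\tau^2/S\rceil\big)=O\big(n^3\log n/\sqrt S\big).\qquad\square$$

If there is only one row, then $\Gamma=0$, and a single scan lists all interchanges in $O(n^2)$ time with $O(n)$ words. The difficulty established in Section 4 is thus caused by the second row.

## 3. A lower bound for insertions

Fix the lengths and the solution $p$. Regard some of the flows as variables and set the others to zero. Every gain is then a linear form in the variables.

For a set $R$ of variables, the *rank modulo $R$* of a family of forms is the dimension of its span after the variables in $R$ are set to zero. For a set $Q$ of moves, $\operatorname{rk}(Q,R)$ denotes this rank for their gains. We shall repeatedly use the following *triangular test*. Suppose that, in a list of forms, each form contains a variable outside $R$ that occurs in no earlier form. Then the forms are independent modulo $R$.

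The next statement is the Borodin–Cook argument [8,10] in the form we need.

**Proposition 3.** *There is a constant $C_0$, depending only on the machine, with the following property. Let $\mathcal M$ be a set of moves in the neighborhood, $t$ a positive integer, and $q\ge1$. Suppose that*

$$Q\subseteq\mathcal M,\quad |R|\le t,\quad \operatorname{rk}(Q,R)\le C_0S\quad\Longrightarrow\quad |Q|\le q. \tag{5}$$

*Then every algorithm that explores the neighborhood with $S$ words has $T\ge t(|\mathcal M|/q-1)$, even if the flows are restricted to $[n]$.*

**Proof.** The algorithm has at most $n^{CS}$ memory states for some constant $C$. Put $C_0=C+3$. Draw the variables independently and uniformly from $[n]$. By averaging, we can fix the random choices of the algorithm so that it succeeds on at least $2/3$ of these inputs.

Suppose that $T<t(|\mathcal M|/q-1)$. Divide the computation into fewer than $|\mathcal M|/q\le n^2$ phases of at most $t$ steps. On every successful input, some phase prints more than $q$ distinct moves of $\mathcal M$ with correct gains.

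Fix a phase and a memory state, and run that phase from that state on the random input. This run is a decision tree of depth at most $t$. A leaf determines the set $R$ of variables read, their values, the set $Q\subseteq\mathcal M$ of moves printed, and the printed gains. If $|Q|>q$, then $\operatorname{rk}(Q,R)>C_0S$ by (5).

Conditional on reaching the leaf, the variables outside $R$ are still independent and uniform. The printed gains are correct only if these variables solve a linear system of rank greater than $C_0S$. This has probability at most $n^{-C_0S}$.

Summing over phases and states bounds the success probability by $n^{2+CS-C_0S}\le1/n<2/3$, a contradiction. □

**Theorem 1.** *For $1\le S\le n$, every algorithm that explores the insertion neighborhood with $S$ words takes $\Omega(n^3/S)$ time in the worst case. By Proposition 1, this is optimal up to constant factors in time and memory.*

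**Proof.** Let $n$ be large and $m=4\lfloor(n-1)/16\rfloor$. Row 1 consists of $a_1,\dots,a_m$, where $a_k$ has length $k$, followed by unit facilities $c_1,\dots,c_m$. Row 2 consists of a facility of length $m(m-1)/2$, followed by $n-2m-1\ge2m$ unit facilities.

For $1\le i,j\le m$, some facility of row 2 has its center exactly $j-1$ to the left of the center of $c_i$. Let the variable $y_{ij}$ be the flow between these two facilities. Inserting $a_k$ immediately after $c_l$ moves $c_1,\dots,c_l$ left by $k$. Its gain is therefore

$$\Delta(k,l)=2\psi_{kl}-kY_l,\qquad \psi_{kl}=\sum_{i\le l}\sum_{j\le k}(k-j+1)y_{ij},\qquad Y_l=\sum_{i\le l}\sum_{j\le m}y_{ij}.$$

Let $\mathcal M$ consist of these moves with $k,l>m/2$, and let $t=mS$. Take $Q$ and $R$ as in the hypothesis of (5).

We first count the values of $l$ occurring in $Q$. For $j\le m/4$, the variable $y_{lj}$ has coefficient $k-2j+2>0$ in $\Delta(k,l)$, and it does not occur in gains with smaller $l$. At most $4S$ values of $l$ have all these $m/4$ variables in $R$. Choose one move of $Q$ for each other value. The triangular test shows that at most $(C_0+4)S$ values of $l$ occur in all.

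Adjoining $Y_l$ for these values shows that the forms $\psi_{kl}$, $(k,l)\in Q$, have rank at most $(2C_0+4)S$ modulo $R$. For $i\le m/2$, the variable $y_{ik}$ occurs in $\psi_{kl}$ and in no such form with smaller $k$. At most $2S$ values of $k$ have all these $m/2$ variables in $R$. Hence at most $(2C_0+6)S$ values of $k$ occur.

Thus (5) holds with $q=(C_0+4)(2C_0+6)S^2$. Since $|\mathcal M|=m^2/4$, Proposition 3 gives $T+mS=\Omega(n^3/S)$. Finally, $mS\le n^2=O(T)$. □

## 4. A lower bound for interchanges

We construct instances in which both terms of $\Gamma+\Phi$ matter. A set of moves can have low rank only if it is clustered both in the order of position and in the order of $\delta$. Suitable lengths then prevent any large set from being clustered in both orders.

### 4.1. The instances

Let $n$ be large, and let $m$ be the largest power of two with $9m\le n$. Let $h\le m$ be a power of two, and put $V=m/h$. The instance depends on parameters $\beta_k\in[V]$ and $v_k\in[m]$ for $k\in[m]$. Write $r_k=mv_k+h\beta_k$, so that $0\le r_k<m^2$.

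Row 1 is

$$a_0,\dots,a_{m-1},\quad c_0,\dots,c_{m-1},\quad b_0,\dots,b_{m-1},$$

with lengths

$$L_{a_k}=4m^2-r_k,\qquad L_{c_i}=1,\qquad L_{b_l}=4m^2+ml+1.$$

Let $P_k$ be the left end of $a_k$, and let $P_m$ be the left end of $c_0$. Row 2 contains two families of unit facilities:

- $u_j$, for $j\in[m]$, with right end $P_j+3m^2$;
- $u'_j$, for $1\le j\le2m$, with right end $P_m+jm$.

Since $L_{a_j}>3m^2$, facility $u_j$ lies opposite $a_j$. Each gap in row 2, including the initial one, is filled by a single facility. This uses at most $9m$ facilities in the two rows, and we append unit facilities to row 2 to reach $n$. All lengths are integers not exceeding $5m^2\le n^2$.

There are two families of variables. For $l,j\in[m]$, let $y_{lj}$ be the flow between $b_l$ and $u_j$. The difference $x_{u'_j}-x_{c_i}=jm-1-i$ takes each value $d\in[2m^2]$ exactly once; let $g_d$ be the flow of the corresponding pair. Put $Y_l=\sum_jy_{lj}$ and $G=\sum_dg_d$.

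Let $(k,l)$ denote the interchange of $a_k$ and $b_l$. It moves all $c_i$, and all $b_{l'}$ with $l'<l$, to the right by $\delta=ml+r_k+1$. The new center of $b_l$ is $z=P_k+L_{b_l}/2$, which lies in $(P_k,\,P_k+5m^2/2]$. Consequently, $x_{u_j}>z$ exactly when $j\ge k$.

Before the move, every $u_j$ is to the left of every $b_{l'}$. Using $|s|=2s_+-s$, we obtain

$$\Delta(k,l)=2\psi_{kl}-\delta G+(z-x_{b_l})Y_l+\delta\sum_{l'<l}Y_{l'}, \tag{6}$$

where now

$$\psi_{kl}=\sum_{j\ge k}(x_{u_j}-z)\,y_{lj}+\sum_{d\le ml+r_k}(\delta-d)\,g_d. \tag{7}$$

All coefficients displayed in (7) are positive. We give the move $(k,l)$ two labels:

$$\text{position label }\ (\lfloor k/h\rfloor,\,l),\qquad\quad \text{shift label }\ \Big\lfloor\frac{ml+r_k}{h}\Big\rfloor=V(l+v_k)+\beta_k.$$

**Proposition 4.** *Let $Q$ be a set of moves $(k,l)$, and suppose that $|R|\le t$ and $\operatorname{rk}(Q,R)\le\rho$. Then $Q$ has at most $2\rho+t/h+3m+2$ distinct labels of each kind.*

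**Proof.** By (6), the forms $\psi_{kl}$, $(k,l)\in Q$, have rank at most $\rho+m+1$ modulo $R$.

Choose one move of $Q$ for each position label $(I,l)$ that occurs. Discard the at most $m$ labels with $I=V-1$. Also discard those for which all $h$ variables $y_{lj}$ with $\lfloor j/h\rfloor=I+1$ belong to $R$. There are at most $t/h$ of these.

For each remaining label, select such a variable outside $R$. By (7), it occurs in the form of the chosen move. It occurs in a form with label $(I',l')$ only if $l'=l$ and $I'\le I+1$. Hence the labels with $I$ of a given parity, listed by decreasing $I$, pass the triangular test. At most $2(\rho+m+1)$ labels remain, which proves the first bound.

For shift labels $J$, discard $J=0$ and the at most $t/h$ labels for which all $g_d$ with $\lfloor d/h\rfloor=J-1$ belong to $R$. For each other label, select such a variable outside $R$. It occurs in every form with label $J$ and in no form with label at most $J-2$. The triangular test applies to each parity, with the labels listed by increasing $J$. □

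### 4.2. The choice of lengths

**Proposition 5.** *There is an absolute constant $C_1$ with the following property. If $m\le V^3$, one can choose the parameters $\beta_k,v_k$ and a set $\mathcal K\subseteq[m]$ with $|\mathcal K|\ge m/2$ so that every $Q\subseteq\mathcal K\times[m]$ with at most $s$ labels of each kind satisfies*

$$|Q|\le(hs/m)^2+C_1\sqrt h\,s. \tag{8}$$

**Proof.** Choose all the $\beta_k$ and $v_k$ independently and uniformly. Let $\mathcal J$ be the set of $J\in[V]$ that equal $\beta_k$ for at most $4h$ indices $k$. Put $\mathcal K=\{k:\beta_k\in\mathcal J\}$.

For a given $k$, the expected number of other indices with the same value of $\beta$ is less than $h$. Markov's inequality gives $\Pr(k\notin\mathcal K)<1/4$. A second application gives $\Pr(|\mathcal K|<m/2)<1/2$.

Write $I(k)=\lfloor k/h\rfloor$, and let $\omega$ be a primitive $m$th root of unity. For $\xi\in[m]$, define a $V\times V$ matrix by

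$$M_\xi(I,J)=\sum_{k:\ I(k)=I,\ \beta_k=J}\omega^{\xi v_k}.$$

Its expectation $E_\xi$ is zero for $\xi\ne0$, and every entry of $E_0$ equals $h/V$. Steps 1–3 show that, with probability greater than $1/2$,

$$|\varphi^*(M_\xi-E_\xi)\chi|\le C_1\sqrt h\,\|\varphi\|\,\|\chi\| \tag{9}$$

for all $\xi$ and all $\varphi,\chi\in\mathbb C^V$ with $\chi$ supported on $\mathcal J$. Step 4 deduces (8).

*Step 1: light terms.* For each nonempty subset of $[V]$, fix a $1/4$-net of the unit vectors supported on it, with at most $9^{2V}$ elements. The norm of a matrix is at most twice the maximum modulus of its bilinear form over such nets. It therefore suffices to prove (9) with $\varphi$ in the net for $[V]$ and $\chi$ in the net for $\mathcal J$. Over all possible sets $\mathcal J$, the number of triples $(\xi,\varphi,\chi)$ is at most $m\,2^V9^{4V}\le e^{13V}$.

Fix a triple. Then

$$\varphi^*M_\xi\chi=\sum_k\overline{\varphi_{I(k)}}\,\chi_{\beta_k}\,\omega^{\xi v_k}$$

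is a sum of independent terms whose second absolute moments add up to $h/V$. Call a term *light* if its modulus is at most $\theta=\sqrt h/V$, and *heavy* otherwise. The expected total modulus of the heavy terms is at most $(h/V)/\theta=\sqrt h$.

Apply Bernstein's inequality to the real and imaginary parts of the sum of the light terms. Each part deviates from its mean by more than $30\sqrt h$ with probability at most

$$2\exp\Big(-\frac{450h}{h/V+20\theta\sqrt h}\Big)\le2e^{-21V}.$$

Hence, except with probability $4e^{-8V}<1/4$, the sum of the light terms is within $61\sqrt h$ of $\varphi^*E_\xi\chi$ for every triple.

*Step 2: a counting property.* For nonempty $A,B\subseteq[V]$, let $\nu=\nu(A,B)$ be the number of $k$ with $I(k)\in A$ and $\beta_k\in B$. This variable is binomial with mean $\mu=h|A||B|/V$. Put $\eta=\max(|A|,|B|)$. For $\zeta\ge8\mu$, the Chernoff bound gives

$$\Pr(\nu\ge\zeta)\le(e\mu/\zeta)^\zeta\le\exp\big(-\tfrac12\zeta\ln(\zeta/\mu)\big).$$

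Thus the condition

$$\nu\le8\mu\qquad\text{or}\qquad\nu\ln(\nu/\mu)\le16\,\eta\ln(eV/\eta) \tag{10}$$

fails with probability at most $(eV/\eta)^{-8\eta}$. There are at most $(eV/\eta)^{2\eta}$ pairs $A,B$ with a given $\eta$. So (10) holds for all pairs, except with probability at most $\sum_{\eta\ge1}e^{-6\eta}<1/4$.

*Step 3: heavy terms.* Assume (10) for all pairs. Let $\varphi,\chi$ be unit vectors, with $\chi$ supported on $\mathcal J$. We show that the heavy terms have total modulus $O(\sqrt h)$. For integers $i,j$, set

$$A_i=\{I:2^{i-1}<\sqrt V|\varphi_I|\le2^i\},\qquad B_j=\{J:2^{j-1}<\sqrt V|\chi_J|\le2^j\}.$$

Put $\alpha_i=4^i|A_i|/V$ and $\gamma_j=4^j|B_j|/V$. Then $\sum_i\alpha_i\le4$ and $\sum_j\gamma_j\le4$.

Let $\nu,\mu$ refer to the pair $A_i,B_j$, and write $\kappa=\nu/\mu$. The total modulus of the heavy terms is at most the sum of

$$H_{ij}=\nu\,2^{i+j}/V=\kappa h\,\alpha_i\gamma_j\,2^{-i-j}$$

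over pairs of nonempty sets with $2^{i+j}>\sqrt h$. Since $B_j\subseteq\mathcal J$, we have $\nu\le4h\min(|A_i|,|B_j|)$. This inequality and (10) are symmetric in the two sets, so it suffices to consider pairs with $|A_i|\le|B_j|$.

Put $\Lambda=eV/|B_j|=e4^j/\gamma_j$. Assign each pair to the first of the following cases that applies.

(i) $\kappa\le8\cdot2^{i+j}/\sqrt h$. Then $H_{ij}\le8\sqrt h\,\alpha_i\gamma_j$.

(ii) $2^{i-j}\ge\sqrt h$. From $\nu\le4h|A_i|$ we get $H_{ij}\le4h\alpha_i2^{j-i}$. The sum over $j$ is at most $8\sqrt h\,\alpha_i$.

In the remaining cases $2^{i-j}<\sqrt h$ and $\kappa>8$, so (10) gives

$$H_{ij}\le16\,\gamma_j2^{i-j}\,\frac{\ln\Lambda}{\ln\kappa}. \tag{11}$$

(iii) $\kappa^4\ge\Lambda$. By (11), $H_{ij}\le64\gamma_j2^{i-j}$. The sum over $i$ is at most $128\sqrt h\,\gamma_j$.

(iv) $\kappa^4<\Lambda$ and $\gamma_j\le4^{-j}$. Then $\Lambda\le e/\gamma_j^2$, so $\kappa\gamma_j\le e^{1/4}\gamma_j^{1/2}\le3$. Hence $H_{ij}\le3h\alpha_i2^{-i-j}$. The sum over $j$ is at most $6\sqrt h\,\alpha_i$.

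(v) $\kappa^4<\Lambda$ and $\gamma_j>4^{-j}$. Then $e\le\Lambda<e\cdot16^j$. It follows that $j\ge1$, $\ln\Lambda\le2^{j+1}$ and $\kappa<2^{j+1}$. As (i) fails, $2^i<\sqrt h$. By (11) and $\ln\kappa>2$, we have $H_{ij}\le16\gamma_j2^i$. The sum over $i$ is at most $32\sqrt h\,\gamma_j$.

Each case contributes $O(\sqrt h)$ in total. Together with Step 1, this proves (9) with probability greater than $1/2$. We can therefore fix parameters for which (9) and $|\mathcal K|\ge m/2$ both hold.

*Step 4: counting moves.* Let $X$ be the set of position labels of $Q$, and let

$$Z=\{(\beta_k,\ (l+v_k)\bmod m):(k,l)\in Q\}.$$

The pair associated with a move is determined by its shift label, so $|X|,|Z|\le s$. Define

$$\varphi^\xi_I=m^{-1/2}\sum_{l:(I,l)\in X}\omega^{-\xi l},\qquad \chi^\xi_J=m^{-1/2}\sum_{l:(J,l)\in Z}\omega^{-\xi l}.$$

Every $\chi^\xi$ is supported on $\mathcal J$. Parseval's identity gives $\sum_\xi\|\varphi^\xi\|^2=|X|$ and $\sum_\xi\|\chi^\xi\|^2=|Z|$.

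By orthogonality of characters, $\sum_\xi(\varphi^\xi)^*M_\xi\chi^\xi$ counts the pairs $(k,l)$ with $(I(k),l)\in X$ and $(\beta_k,(l+v_k)\bmod m)\in Z$. These include all of $Q$. Using (9) and the Cauchy–Schwarz inequality, we obtain

$$|Q|\le\frac hV\cdot\frac{|X||Z|}{m}+C_1\sqrt{h|X||Z|}.$$

Since $V=m/h$, this implies (8). □

### 4.3. The tradeoff

We can now combine Propositions 3–5.

**Theorem 2.** *For $n\le S\le n^2$, every deterministic or randomized algorithm that explores the interchange neighborhood of the PROP with $S$ words takes*

$$T=\Omega\big(n^{8/3}/S^{1/3}\big)$$

*time in the worst case. This holds even for lengths at most $n^2$ and flows less than $n$. In particular, $T=O(n^2)$ requires $\Omega(n^2)$ words.*

**Proof.** If $S>m^2$, the bound follows from $T=\Omega(n^2)$. Otherwise, let $h$ be the largest power of two not exceeding $(m^2/S)^{2/3}$. Since $S\ge m$, we have $h\le m^{2/3}$, and hence $m\le V^3$.

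Choose the instance and the set $\mathcal K$ by Proposition 5. Put $\mathcal M=\mathcal K\times[m]$ and $t=hS$. Let $Q$ and $R$ satisfy the hypothesis of (5). By Proposition 4 and $3m+2\le S$, the set $Q$ has at most $s=(2C_0+2)S$ labels of each kind. Since $h^{3/2}S\le m^2$, inequality (8) gives

$$|Q|\le(2C_0+2)^2\,\frac{h^2S^2}{m^2}+C_1(2C_0+2)\sqrt h\,S\le C_2\sqrt h\,S$$

for a constant $C_2\ge1$. Proposition 3 now yields

$$T\ge hS\Big(\frac{m^2}{2C_2\sqrt h\,S}-1\Big)=\frac{\sqrt h\,m^2}{2C_2}-hS.$$

As $hS\le m^2=O(T)$, we conclude that

$$T=\Omega(\sqrt h\,m^2)=\Omega\big(n^2(n^2/S)^{1/3}\big).$$

The last assertion follows, since an algorithm using fewer than $n$ words also fits in $n$ words. □

## 5. Conclusions and future work

When all gains must be listed and working memory is counted, the two standard neighborhoods of the PROP have different complexities. Insertions can be explored in quadratic time with linear memory, and that amount of memory is necessary. For interchanges, every memory bound $o(n^2)$ forces superquadratic time, and linear memory forces $\Omega(n^{7/3})$ time. Any algorithm that confirms the conjecture in [2] must therefore use working memory comparable to the whole flow matrix.

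Our bounds for interchanges do not match. Up to a logarithmic factor, the optimal time lies between $n^2(n^2/S)^{1/3}$ and $n^2(n^2/S)^{1/2}$. The lower exponent comes from the factor $\sqrt h$ in (8). If some choice of lengths allowed a factor polylogarithmic in $h$ there, the same proof would give the upper exponent.

Theorem 2 says nothing beyond the trivial bound when $S=\Theta(n^2)$. Its instances also use lengths of order $n^2$, and it would be useful to know the tradeoff for shorter facilities. Finally, the argument depends on having many outputs. A comparable lower bound for reporting only the best interchange would need a different method.
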